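\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm i}
\newcommand{\balpha}{\boldsymbol\alpha}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bOmega}{\boldsymbol\Omega}
\newcommand{\Sld}{\boldsymbol\Sigma_j^{\mathrm{ld}}}

\title{Identification and Asymptotic Normality in Bi-directional Mendelian Randomization without Source Labelling}
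\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small
Bi-directional Mendelian randomization uses genetic associations to measure how two traits affect each other. Mo and Zhao (2026) proved that both effects in a stable feedback system are identified when the direct genetic effects are independent and not both Gaussian, and that their H-JADE estimator is asymptotically normal. We give simpler proofs of both theorems under the original assumptions. Dividing the two effects by one plus their product gives a parameter that is unaffected by the scale and order of the latent sources. In this parameter, identification amounts to solving two linear equations. The same substitution expresses H-JADE as one explicit smooth function of the sample moments, valid whether or not an effect is zero. The Darmois--Skitovich theorem, the consistency and local expansion of a minimiser, and the consistency of the selected ordering are no longer needed. The required central limit theorem is proved directly, without truncation or blocking.

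\vspace{0.8em}

\noindent\textbf{Keywords:} Feedback systems; Independent component analysis; Joint diagonalisation; Reparametrisation; Strong mixing.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Mendelian randomization (MR) draws causal conclusions from the associations between genetic variants and traits. If two traits influence each other, a variant that acts on one is associated with both, and valid instruments are hard to recognise. \citet{MoZhao2026} avoid choosing instruments by treating genome-wide association study (GWAS) summary statistics as a noisy independent component analysis (ICA) model. Their paper has two main theorems. The first identifies the two causal effects. The second gives consistency and asymptotic normality of H-JADE, their noise-corrected version of the JADE estimator \citep{Cardoso1993}, under the dependence caused by linkage disequilibrium (LD).

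Both of their proofs pass through the ICA mixing matrix, which is determined only up to the scale and order of its columns \citep{Comon1994}. Identification combines the theorems of Cram\'er and of Darmois--Skitovich with the stability argument of \citet{Lacerda2008}. For the limit distribution, they prove that the minimiser of the JADE criterion is consistent modulo signed permutations, fix a branch, and apply the implicit function theorem. They then show that the correct ordering is eventually selected, treating a zero causal effect separately. Their central limit theorem for the moments uses truncation, big and small blocks, and a diagonal subsequence.

Several of these steps have known alternatives. \citet{Theis2004} proved ICA identifiability directly from the Hessian of the log characteristic function, which \citet{Yeredor2000} had used for estimation; \citet{Forre2026} gives a recent self-contained account of the general theory. \citet{Jiang2025} reduced identification from a higher-order cumulant to an eigenvector problem. For two simultaneous equations and two variance regimes, \citet{Rigobon2003} obtained a quadratic whose roots correspond to the two orderings. The optimal plane rotation in joint diagonalisation has a closed form \citep{Cardoso1996}, and JADE-type estimators are known to be asymptotically normal for independent observations \citep{Bonhomme2009,Miettinen2015}. Finally, Lindeberg's method yields central limit theorems for dependent variables without blocking \citep{Rio1997,Neumann2013}. A proof assembled from these results would still recover an unordered pair of directions first and label them afterwards.

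\subsection{Our approach and contributions}

Let $\bbeta=(\beta_{12},\beta_{21})^\top$ be the causal effects. Exchanging the two sources replaces $\bbeta$ by $(1/\beta_{21},1/\beta_{12})^\top$. We work with
\begin{equation}
\label{eq:gamma}
    \bgamma=(\gamma_{12},\gamma_{21})^\top
    =\frac{\bbeta}{1+\beta_{12}\beta_{21}},
\end{equation}
which this exchange leaves unchanged. On the stable region, $\bbeta$ is an explicit smooth function of $\bgamma$.

The substitution has two uses. First, the restriction that independence places on the Hessian of the log characteristic function is linear in $\bgamma$, and stability makes the resulting system nonsingular. This proves identification without recovering a mixing matrix. Second, the H-JADE estimate of $\bgamma$ is a pair of ratios of entries of one explicit $2\times2$ matrix. Its limit distribution therefore follows from the delta method.

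Our contribution is this reduction. The Hessian device is that of Yeredor and Theis, the restriction we make linear is the one Rigobon solves, the minimisation over rotations is Cardoso and Souloumiac's in complex notation, and the central limit argument specialises the method of Rio and Neumann. We prove what we need of each, including the classical result of \citet{Cramer1936}. Apart from textbook facts, we quote only two standard moment inequalities, stated at the start of the Supplementary Material. No result of \citet{MoZhao2026} is used.

Section~\ref{sec:setup} states the model. Section~\ref{sec:identification} treats identification and the closed form, Section~\ref{sec:theory} treats the limit distribution, and Section~\ref{sec:discussion} discusses scope. Complete proofs follow in the Supplementary Material.

\section{Bi-directional summary-data model}
\label{sec:setup}

The model, the estimator and Assumptions~\ref{assum:stability}--\ref{assum:contrast} are those of \citet{MoZhao2026}. We keep their numbering of the assumptions and of the two theorems.

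\subsection{Cyclic structural model}

Write $\beta_{12}$ for the effect of trait 2 on trait 1, and $\beta_{21}$ for the reverse effect.

\begin{assumption}[Stability]
\label{assum:stability}
$|\beta_{12}\beta_{21}|<1$.
\end{assumption}

The causal matrix and the total-effect matrix are
\[
    \mathbf B=\begin{pmatrix}0&\beta_{12}\\ \beta_{21}&0\end{pmatrix},
    \qquad
    \mathbf A=(\mathbf I_2-\mathbf B)^{-1}
    =\frac1{1-\beta_{12}\beta_{21}}
    \begin{pmatrix}1&\beta_{12}\\ \beta_{21}&1\end{pmatrix}.
\]

\subsection{Marginal association model under LD}

There are $N$ variants in genomic order, with LD correlation matrix $\mathbf R$ and direct effects $\balpha_r=(\alpha_{r1},\alpha_{r2})^\top$. The two GWAS estimates at variant $j$ form the vector $\mathbf A\sum_rR_{jr}\balpha_r+\mathbf e_j$. Dividing it by the square root of the LD score $\ell_j=\sum_rR_{jr}^2$ gives
\begin{equation}
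\label{eq:model}
    \mathbf x_j=\mathbf A\mathbf s_j+\widetilde{\mathbf e}_j,
    \qquad
    \mathbf s_j=\sum_{r=1}^Nw_{jr}\balpha_r,
    \qquad
    w_{jr}=\ell_j^{-1/2}R_{jr},
\end{equation}
where $\widetilde{\mathbf e}_j=\ell_j^{-1/2}\mathbf e_j$. Note that $\sum_rw_{jr}^2=1$ and $w_{jj}>0$. The weights and errors may depend on $N$.

\begin{assumption}[Summary-statistic error]
\label{assum:error}
The errors are independent of the direct effects, and $\mathbf e_j\sim\mathbb N(\mathbf0,\boldsymbol\Sigma_j)$ with $\boldsymbol\Sigma_j$ known. We write $\Sld=\ell_j^{-1}\boldsymbol\Sigma_j$.
\end{assumption}

\begin{assumption}[Direct-effect distribution]
\label{assum:sources}
The vectors $\balpha_r$ are independent and identically distributed. Their two coordinates are independent and centred, have variances $\sigma_1^2,\sigma_2^2\in(0,\infty)$, and are not both Gaussian.
\end{assumption}

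Put $\mathbf D_\alpha=\diag(\sigma_1^2,\sigma_2^2)$ and $\mathbf R_s=\mathbf A\mathbf D_\alpha\mathbf A^\top$. Then $\mathbf R_s$ is positive definite and $\Cov(\mathbf x_j)=\mathbf R_s+\Sld$.

\section{Identification and estimation}
\label{sec:identification}

\subsection{A linearising change of parameter}

On the open set $\{4\gamma_{12}\gamma_{21}<1\}$, define the smooth map
\[
    \Psi(\bgamma)=\frac{2\bgamma}{1+\sqrt{1-4\gamma_{12}\gamma_{21}}}.
\]

\begin{lemma}[Change of parameter]
\label{lem:gamma}
Let $|\beta_{12}\beta_{21}|<1$, and define $\bgamma$ by \eqref{eq:gamma}.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=0pt,topsep=2pt]
\item We have $4\gamma_{12}\gamma_{21}<1$ and $\bbeta=\Psi(\bgamma)$.
\item For every $(d_1,d_2)\in\mathbb C^2$, the matrix $\mathbf P=\mathbf A\diag(d_1,d_2)\mathbf A^\top$ satisfies
\begin{equation}
\label{eq:linear}
    \gamma_{21}P_{11}+\gamma_{12}P_{22}=P_{12}.
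\end{equation}
Two linearly independent vectors $(d_1,d_2)$ give two such equations, of which $\bgamma$ is the only common solution.
\end{enumerate}
\end{lemma}

\subsection{Identification of the causal matrix}

Let $\varphi$ be the characteristic function of $\mathbf x_j$. Wherever $\varphi(\mathbf t)\ne0$, set
\begin{equation}
\label{eq:P}
    \mathbf P(\mathbf t)=-\nabla^2\log\varphi(\mathbf t)-\Sld,
\end{equation}
using any local branch of the logarithm. These matrices have the form in Lemma~\ref{lem:gamma}(ii). The point $\mathbf t=\mathbf0$ supplies one equation for $\bgamma$, and non-Gaussianity supplies a second.

\begin{theorem}[Identification of the causal effects]
\label{thm:identification}
Under Assumptions~\ref{assum:stability}--\ref{assum:sources}, the law of the summary statistics and their error covariances determine $\mathbf B$. The law and error covariance at any one variant suffice.
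\end{theorem}

\subsection{H-JADE in closed form}
\label{subsec:closed_form}

Fix a finite collection $\mathcal M$ of real symmetric $2\times2$ matrices that spans all such matrices. With $\bar{\mathbf x}$ the sample mean, let
\[
    \widehat{\mathbf R}_s=\frac1N\sum_{j=1}^N
    \bigl\{(\mathbf x_j-\bar{\mathbf x})(\mathbf x_j-\bar{\mathbf x})^\top-\Sld\bigr\},
    \qquad
    \widehat{\mathbf H}=\widehat{\mathbf R}_s^{-1/2}.
\]
Put $\mathbf z_j=\widehat{\mathbf H}(\mathbf x_j-\bar{\mathbf x})$ and $\widehat{\mathbf C}_j=\mathbf I_2+\widehat{\mathbf H}\Sld\widehat{\mathbf H}$, and define
\begin{equation}
\label{eq:Qhat}
    \widehat{\mathbf Q}(\mathbf M)=\frac1N\sum_{j=1}^N
    \bigl\{(\mathbf z_j^\top\mathbf M\mathbf z_j)\mathbf z_j\mathbf z_j^\top
    -\tr(\mathbf M\widehat{\mathbf C}_j)\widehat{\mathbf C}_j
    -2\widehat{\mathbf C}_j\mathbf M\widehat{\mathbf C}_j\bigr\}.
\end{equation}
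The corrected moment vector is $\widehat{\bmu}_N=(\widehat{\mathbf R}_s,\{\widehat{\mathbf Q}(\mathbf M)\}_{\mathbf M\in\mathcal M})$.

H-JADE takes as input a tuple $\bmu=(\mathbf S,\{\mathbf Q_{\mathbf M}\}_{\mathbf M\in\mathcal M})$ of symmetric matrices, with $\mathbf S$ positive definite. It finds an orthogonal $\mathbf V$ minimising
\[
    \mathcal L(\mathbf V)=\sum_{\mathbf M\in\mathcal M}
    \|\operatorname{off}(\mathbf V^\top\mathbf Q_{\mathbf M}\mathbf V)\|_F^2,
\]
where $\operatorname{off}$ sets the diagonal to zero, and forms the demixing matrix $\mathbf U=\mathbf V^\top\mathbf S^{-1/2}$. For each row ordering of $\mathbf U$ with no zero on the diagonal, it divides every row by its diagonal entry to obtain a candidate $\mathbf I_2-\mathbf B'$. It returns the candidate with $|\beta'_{12}\beta'_{21}|<1$.

The estimators $\widehat{\mathbf B}$ and $\widehat{\bbeta}$ are the output at $\widehat{\bmu}_N$. Any convention may be used when the output is undefined or not unique, since that event will have probability tending to zero.

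For a real symmetric matrix $\mathbf Q$ and a complex number $g$, write
\[
    q(\mathbf Q)=Q_{11}-Q_{22}+2\ii Q_{12},
    \qquad
    \mathbf G(g)=\begin{pmatrix}
    \operatorname{Re}g&\operatorname{Im}g\\
    \operatorname{Im}g&-\operatorname{Re}g
    \end{pmatrix}.
\]
Given $\bmu$, define
\begin{equation}
\label{eq:F}
    \zeta=\sum_{\mathbf M\in\mathcal M}q(\mathbf Q_{\mathbf M})^2,
    \qquad
    \mathbf F=\mathbf S^{-1/2}\,\mathbf G\bigl(\sqrt{-\zeta}\,\bigr)\,\mathbf S^{-1/2}.
\end{equation}
Either square root may be taken, as the sign of $\mathbf F$ plays no role below.

\begin{proposition}[Closed form of H-JADE]
\label{prop:closed_form}
Let $\mathcal U$ be the set of inputs $\bmu$ with $F_{12}\ne0$. For $\bmu\in\mathcal U$, every minimiser of $\mathcal L$ yields exactly one stable candidate, whose causal effects are
\begin{equation}
\label{eq:T}
    \mathcal T(\bmu)=\Psi\Bigl(-\frac{F_{22}}{2F_{12}},\,-\frac{F_{11}}{2F_{12}}\Bigr).
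\end{equation}
The set $\mathcal U$ is open, and $\mathcal T$ is smooth on it.
\end{proposition}

This is a deterministic identity. It does not assume that the matrices $\mathbf Q_{\mathbf M}$ can be diagonalised together, or that they are near their population values.

\section{Theoretical properties}
\label{sec:theory}

\subsection{Asymptotic distribution under local LD}

We first recall how \citet{MoZhao2026} define the long-run covariance. Let $\mathbf r_j$ list the monomials of degrees one to four in $\mathbf x_j$, and those of degrees one and two in the entries of $\Sld$. Put $\widehat{\btheta}_N=N^{-1}\sum_j\mathbf r_j$ and $\btheta_N=\E\widehat{\btheta}_N$. The matrix $\widehat{\mathbf R}_s$ is a polynomial in $\widehat{\btheta}_N$, and $\widehat{\mathbf Q}(\mathbf M)$ is a polynomial in $\widehat{\btheta}_N$ and $\widehat{\mathbf H}$. Hence $\widehat{\bmu}_N=\Phi(\widehat{\btheta}_N)$ for a fixed map $\Phi$, which is smooth on the open set $\Theta$ where the first polynomial is positive definite. Set
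\[
    \bmu_N=\Phi(\btheta_N),
    \qquad
    \mathbf m_j=D\Phi(\btheta_N)(\mathbf r_j-\E\mathbf r_j).
\]
Let $\alpha_{\mathrm{mix}}(h)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $N$ and $k$ and all events $E\in\sigma(\mathbf x_j:j\le k)$, $E'\in\sigma(\mathbf x_j:j\ge k+h)$.

\begin{assumption}[Moments and local dependence]
\label{assum:mixing}
There is $\eta>0$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=0pt,topsep=2pt]
\item $\E\|\balpha_r\|^{8+\eta}<\infty$, and $\Sld$ is bounded uniformly in $j$ and $N$;
\item $\sum_{h\ge1}\alpha_{\mathrm{mix}}(h)^{\eta/(8+\eta)}<\infty$;
\item $N^{-1}\Var(\sum_j\mathbf m_j)$ has a finite limit $\bOmega$.
\end{enumerate}
\end{assumption}

Write $\kappa_k=\E(\alpha_{rk}/\sigma_k)^4-3$ and $a_N=N^{-1}\sum_{j,r}w_{jr}^4$.

\begin{assumption}[Fourth-order contrast]
\label{assum:contrast}
$(\kappa_1,\kappa_2)\ne(0,0)$, and $a_N\to a>0$.
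\end{assumption}

\begin{theorem}[Asymptotic distribution of H-JADE]
\label{thm:asymptotic}
Under Assumptions~\ref{assum:stability}--\ref{assum:contrast}, $\bmu_N$ converges to a point $\bmu_\infty\in\mathcal U$, and
\[
    \widehat{\mathbf B}\xrightarrow{p}\mathbf B,
    \qquad
    \sqrt N(\widehat{\bbeta}-\bbeta)\xrightarrow{d}
    \mathbb N(\mathbf0,\mathbf J_\beta\bOmega\mathbf J_\beta^\top),
    \qquad
    \mathbf J_\beta=D\mathcal T(\bmu_\infty).
\]
\end{theorem}

By Proposition~\ref{prop:closed_form}, $\mathcal T$ is the H-JADE and causal recovery map throughout a neighbourhood of $\bmu_\infty$. Thus $\mathbf J_\beta$ is the Jacobian in the original statement. As there, $\bOmega$ may be singular and $a_N$ may converge arbitrarily slowly.

\subsection{A central limit theorem for mixing arrays}

The probabilistic part of Theorem~\ref{thm:asymptotic} is the following lemma, which is of a well-known type. We prove it by following the characteristic function as one summand is added at a time.

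\begin{lemma}[Mixing central limit theorem]
\label{lem:clt}
For each $N$, let $u_j$ be a centred real measurable function of $\mathbf x_j$, $1\le j\le N$, and put $S_k=\sum_{j\le k}u_j$. Suppose that, for some $p>2$, $\sup_{N,j}\E|u_j|^p<\infty$ and $\rho_h:=\alpha_{\mathrm{mix}}(h)^{1-2/p}$ is summable. Then $\Var S_N=O(N)$ and
\[
    \E\exp\bigl(\ii S_N/\sqrt N\bigr)-\exp\{-\Var S_N/(2N)\}\longrightarrow0.
\]
\end{lemma}

\section{Discussion and conclusion}
\label{sec:discussion}

The causal effects can be identified, and their estimator analysed, without deciding which latent source belongs to which trait. Stability is built into the positive square root in $\Psi$. Since $\Psi$ is smooth where either effect vanishes, the null hypotheses of interest in MR need no separate treatment. The Jacobian in Theorem~\ref{thm:asymptotic} can also be obtained by differentiating \eqref{eq:F}--\eqref{eq:T} directly.

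Like the two theorems, the change of parameter is specific to two traits, and we claim no simplification of ICA in higher dimensions. \citet{MoZhao2026} also prove separate propositions on variant selection and on the block bootstrap. Neither theorem depends on them, and we have not revisited them.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}

\begin{center}
{\LARGE\bfseries Supplementary Material}
\end{center}

\section{Proofs of the theoretical results}

Throughout, $\|\cdot\|_r$ is the $L^r$ norm, and $C$ denotes a constant that does not depend on $N$ or on the indices. We use two standard inequalities.

If $X$ is a function of $(\mathbf x_j)_{j\le k}$, $Y$ is a function of $(\mathbf x_j)_{j\ge k+h}$, and $r,s\in(1,\infty]$ satisfy $1/r+1/s<1$, then \citep{Davydov1968}
\begin{equation}
\label{eq:davydov}
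    |\E(XY)-\E X\,\E Y|\le C\,\alpha_{\mathrm{mix}}(h)^{1-1/r-1/s}\|X\|_r\|Y\|_s.
\end{equation}
The complex case follows by taking real and imaginary parts.

If $Y_1,\ldots,Y_N$ are independent and centred and $\nu\ge2$, then the inequality of \citet{MZ1937}, followed by Minkowski's inequality, gives
\begin{equation}
\label{eq:mz}
    \Bigl\|\sum_rY_r\Bigr\|_\nu^2\le C_\nu\sum_r\|Y_r\|_\nu^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gamma}}

\begin{proof}
Write $b=\beta_{12}$ and $c=\beta_{21}$. Then $1-4\gamma_{12}\gamma_{21}$ is the square of $(1-bc)/(1+bc)$, which is positive. The denominator of $\Psi(\bgamma)$ is therefore $2/(1+bc)$, proving (i).

For (ii), matrix multiplication gives
\[
    (1-bc)^2\,(P_{11},\,P_{22},\,P_{12})
    =(d_1+b^2d_2,\ c^2d_1+d_2,\ cd_1+bd_2).
\]
Hence $cP_{11}+bP_{22}=(1+bc)P_{12}$, which is \eqref{eq:linear}. The linear map $(d_1,d_2)\mapsto(P_{11},P_{22})$ is invertible because $1-b^2c^2\ne0$. Linearly independent vectors $(d_1,d_2)$ thus give a nonsingular system.
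\end{proof}

\subsection{Proof of Theorem~\ref{thm:identification}}

\begin{proof}
Fix $j$. By symmetry, suppose that $\alpha_{j1}$ is not Gaussian.

We first check, by Cram\'er's argument, that $s_{j1}$ is not Gaussian. It is the sum of the independent centred variables $X=w_{jj}\alpha_{j1}$ and $Y=s_{j1}-X$. Suppose that $s_{j1}\sim\mathbb N(0,\sigma^2)$. Then $\E e^{zX}\,\E e^{zY}=e^{\sigma^2z^2/2}$ for real $z$. Each factor is at least $1$ by Jensen's inequality, and hence at most $e^{\sigma^2z^2/2}$. Both factors are therefore entire, with modulus at most $e^{\sigma^2|z|^2/2}$, and the product identity holds on $\mathbb C$. It follows that $\log|\E e^{zX}|$ is harmonic on $\mathbb C$, with absolute value at most $\sigma^2|z|^2$. By Liouville's theorem it is a polynomial of degree at most two in $(\operatorname{Re}z,\operatorname{Im}z)$. Taking $z$ real shows that $X$ is Gaussian, a contradiction.

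Let $\varphi_k$ be the characteristic function of $s_{jk}$, which is twice continuously differentiable. Put $h_k=-(\log\varphi_k)''$ where $\varphi_k\ne0$, so that $h_k(0)=\Var s_{jk}>0$. There is a point $u$ with $\varphi_1(u)\ne0$ and $h_1(u)\ne h_1(0)$. Otherwise $\varphi_1(u)=e^{-h_1(0)u^2/2}$ on the largest zero-free interval about the origin. By continuity that interval could have no finite endpoint, so $s_{j1}$ would be Gaussian.

By independence, with $(u_1,u_2)^\top=\mathbf A^\top\mathbf t$,
\[
    \varphi(\mathbf t)=\varphi_1(u_1)\varphi_2(u_2)e^{-\mathbf t^\top\Sld\mathbf t/2},
    \qquad\text{so}\qquad
    \mathbf P(\mathbf t)=\mathbf A\diag\{h_1(u_1),h_2(u_2)\}\mathbf A^\top.
\]
As $\mathbf A$ is invertible, we may take $(u_1,u_2)=(0,0)$ and $(u,0)$. These give the linearly independent vectors $(h_1(0),h_2(0))$ and $(h_1(u),h_2(0))$. By Lemma~\ref{lem:gamma}(ii), $\bgamma$ is the only vector that satisfies \eqref{eq:linear} for every $\mathbf P(\mathbf t)$. By \eqref{eq:P}, these matrices depend only on the law of $\mathbf x_j$ and on $\Sld$. The same is then true of $\bgamma$ and of $\bbeta=\Psi(\bgamma)$.

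The only property of the weights used was $w_{jj}\ne0$. The argument therefore applies equally to the unnormalised statistic $\ell_j^{1/2}\mathbf x_j$ with error covariance $\boldsymbol\Sigma_j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed_form}}

\begin{proof}
Let $\mathbf K=\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$. As $\mathbf V$ ranges over the orthogonal matrices, $\mathbf V\mathbf K\mathbf V^\top$ ranges over the symmetric matrices with eigenvalues $1$ and $-1$. These are the matrices $\mathbf G(\omega)$ with $|\omega|=1$. If $\mathbf V\mathbf K\mathbf V^\top=\mathbf G(\omega)$ and $\mathbf Q$ is symmetric, then
\[
    2(\mathbf V^\top\mathbf Q\mathbf V)_{12}
    =\tr\{\mathbf G(\omega)\mathbf Q\}
    =\operatorname{Re}\{\bar\omega q(\mathbf Q)\}.
\]
Consequently,
\begin{equation}
\label{eq:criterion}
    \mathcal L(\mathbf V)
    =\frac12\sum_{\mathbf M}\bigl[\operatorname{Re}\{\bar\omega q(\mathbf Q_{\mathbf M})\}\bigr]^2
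    =\frac14\sum_{\mathbf M}|q(\mathbf Q_{\mathbf M})|^2
    +\frac14\operatorname{Re}(\bar\omega^2\zeta).
\end{equation}
Whenever $\zeta\ne0$, the minimum is attained exactly when $\omega^2=-\zeta/|\zeta|$. The demixing matrix of every minimiser then satisfies
\begin{equation}
\label{eq:UKU}
    \mathbf U^\top\mathbf K\mathbf U
    =\mathbf S^{-1/2}\mathbf G(\omega)\mathbf S^{-1/2}
    =\pm|\zeta|^{-1/2}\mathbf F.
\end{equation}

Now let $F_{12}\ne0$, which forces $\zeta\ne0$. A row ordering gives a stable candidate precisely when its diagonal product exceeds its off-diagonal product in absolute value. Exactly one ordering does so, because
\[
    (U_{11}U_{22})^2-(U_{12}U_{21})^2
    =(\mathbf U^\top\mathbf K\mathbf U)_{12}\det\mathbf U\ne0.
\]
Exchanging the rows of $\mathbf U$ leaves $\mathbf U^\top\mathbf K\mathbf U$ unchanged, and rescaling a row multiplies it by a nonzero scalar. For the stable candidate, $\mathbf F$ is thus a nonzero multiple of
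\begin{equation}
\label{eq:WKW}
    (\mathbf I_2-\mathbf B')^\top\mathbf K(\mathbf I_2-\mathbf B')
    =(1+\beta'_{12}\beta'_{21})
    \begin{pmatrix}-2\gamma'_{21}&1\\1&-2\gamma'_{12}\end{pmatrix},
\end{equation}
where $\bgamma'=\bbeta'/(1+\beta'_{12}\beta'_{21})$. Reading off $\bgamma'$ and applying Lemma~\ref{lem:gamma}(i) gives \eqref{eq:T}, with the argument of $\Psi$ in its domain.

Finally, $\mathbf S^{-1/2}$ is smooth in $\mathbf S$, and the complex square root can be chosen smoothly near any nonzero point. So $\mathcal U$ is open and $\mathcal T$ is smooth.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clt}}

\begin{proof}
Set $u_j=0$ for $j\le0$, and put $\tau=N^{-1/2}$, $\xi_k=e^{\ii\tau S_k}$ and $f_k=\E\xi_k$. All $o(\cdot)$ terms are uniform in $1\le k\le N$. By \eqref{eq:davydov} with $r=s=p$, we have $|\E(u_ku_{k-h})|\le C\rho_h$ for $h\ge1$. Therefore
\[
    v_k:=\Var S_k-\Var S_{k-1}=\E u_k^2+2\sum_{h\ge1}\E(u_ku_{k-h})
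\]
is bounded, and $\Var S_k\le CN$.

We claim that, for each fixed $h\ge0$,
\begin{equation}
\label{eq:decouple}
    \E(u_ku_{k-h}\,\xi_{k-h-1})-\E(u_ku_{k-h})\,f_{k-1}=o(1).
\end{equation}
Fix $m\ge1$. Since $|\xi_j-\xi_l|\le\min\{2,\tau|S_j-S_l|\}$, the difference $\xi_j-\xi_l$ tends to zero in every $L^r$, $r<\infty$, uniformly for bounded $|j-l|$. Also $u_ku_{k-h}$ is bounded in $L^{p/2}$. By H\"older's inequality, we may replace $\xi_{k-h-1}$ by $\xi_{k-h-m}$ and $f_{k-1}$ by $f_{k-h-m}$ at a cost of $o(1)$. What remains has modulus at most $C\rho_m$, by \eqref{eq:davydov} with $(r,s)=(\infty,p/2)$. As $m$ is arbitrary, \eqref{eq:decouple} follows.

Let $\Delta_j=\xi_j-\xi_{j-1}=\xi_{j-1}(e^{\ii\tau u_j}-1)$ and $\epsilon=\min(1,p-2)$. The Taylor remainders of $e^{\ii x}$ after the linear and quadratic terms are at most $C|x|^{1+\epsilon}$ and $C|x|^{2+\epsilon}$. Together with \eqref{eq:decouple}, this gives
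\begin{align}
    f_k-f_{k-1}
    &=\ii\tau\,\E(u_k\xi_{k-1})-\tfrac12\tau^2\,\E(u_k^2)f_{k-1}+o(\tau^2),
    \label{eq:step}\\
    \E(u_k\Delta_{k-h})
    &=\ii\tau\,\E(u_ku_{k-h})f_{k-1}+o(\tau)
    \qquad\text{for each fixed }h\ge1.
    \label{eq:lag}
\end{align}
Because $|\Delta_j|\le\tau|u_j|$, inequality \eqref{eq:davydov} bounds both the left side and the main term of \eqref{eq:lag} by $C\tau\rho_h$. This bound is summable, so \eqref{eq:lag} may be summed over $h\ge1$ with total error $o(\tau)$. The left sides add up to $\E\{u_k(\xi_{k-1}-1)\}=\E(u_k\xi_{k-1})$. Substituting into \eqref{eq:step} yields
\[
    f_k=(1-\tfrac12\tau^2v_k)f_{k-1}+o(1/N)
    =e^{-\tau^2v_k/2}f_{k-1}+o(1/N).
\]
Multiply by the bounded factor $\exp(\tau^2\Var S_k/2)$ and sum over $k$. The sum telescopes to $f_N\exp(\tau^2\Var S_N/2)=1+o(1)$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asymptotic}}

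\begin{proof}
We first evaluate $\mathcal T$ at the population moments. Let $\mathbf H=\mathbf R_s^{-1/2}$. The matrix $\mathbf O=\mathbf H\mathbf A\mathbf D_\alpha^{1/2}=(\mathbf o_1,\mathbf o_2)$ is orthogonal, and
\[
    \mathbf H\mathbf x_j=\sum_{r=1}^N\sum_{k=1}^2
    w_{jr}\frac{\alpha_{rk}}{\sigma_k}\,\mathbf o_k+\mathbf H\widetilde{\mathbf e}_j.
\]
Replacing $\widehat{\btheta}_N$ by $\btheta_N$ turns $\bar{\mathbf x}$ into $\mathbf0$, $\widehat{\mathbf R}_s$ into $\mathbf R_s$, and $\widehat{\mathbf C}_j$ into $\Cov(\mathbf H\mathbf x_j)$. It therefore turns \eqref{eq:Qhat} into the average over $j$ of the fourth cumulant tensor of $\mathbf H\mathbf x_j$, contracted with $\mathbf M$. Fourth cumulants add over independent summands and vanish for Gaussian ones. Hence $\bmu_N=\bmu(a_N)$, where
\[
    \bmu(\lambda)=\bigl(\mathbf R_s,\{\lambda\mathbf Q_0(\mathbf M)\}_{\mathbf M\in\mathcal M}\bigr),
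    \qquad
    \mathbf Q_0(\mathbf M)=\sum_{k=1}^2\kappa_k
    (\mathbf o_k^\top\mathbf M\mathbf o_k)\,\mathbf o_k\mathbf o_k^\top.
\]
In particular, $\bmu_N\to\bmu_\infty:=\bmu(a)$.

Take the input $\bmu(\lambda)$ with $\lambda>0$. Then $\mathcal L(\mathbf O)=0$, so $\mathbf O$ is a minimiser. By \eqref{eq:criterion}, the numbers $q(\mathbf Q_{\mathbf M})$ lie on one line through the origin, whence $|\zeta|=\sum_{\mathbf M}|q(\mathbf Q_{\mathbf M})|^2$. If this sum were zero, then by linearity and the spanning property every $\mathbf Q_0(\mathbf M)$ would be a multiple of $\mathbf I_2$. But $\mathbf Q_0(\mathbf o_k\mathbf o_k^\top)=\kappa_k\mathbf o_k\mathbf o_k^\top$ has rank one for some $k$. Thus $\zeta\ne0$, and \eqref{eq:UKU} applies to
\[
    \mathbf U=\mathbf O^{-1}\mathbf H=\mathbf D_\alpha^{-1/2}(\mathbf I_2-\mathbf B).
\]
It shows that $\mathbf F$ is a nonzero multiple of the matrix \eqref{eq:WKW} with $\mathbf B'=\mathbf B$. Therefore
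\begin{equation}
\label{eq:exact}
    \bmu(\lambda)\in\mathcal U
    \quad\text{and}\quad
    \mathcal T\{\bmu(\lambda)\}=\bbeta
    \qquad\text{for every }\lambda>0.
\end{equation}

We next treat the sample moments. Put $p=2+\eta/4$, so that $4p=8+\eta$ and $1-2/p=\eta/(8+\eta)$. By \eqref{eq:mz}, the identity $\sum_rw_{jr}^2=1$ and Assumption~\ref{assum:mixing}(i), the $\mathbf x_j$ are bounded in $L^{4p}$. So the $\mathbf r_j$ are bounded in $L^p$, and the variance bound in Lemma~\ref{lem:clt} gives $\widehat{\btheta}_N-\btheta_N=O_p(N^{-1/2})$.

The points $\btheta_N$ are bounded and all give the same positive definite matrix $\mathbf R_s$, so they lie in a compact subset of $\Theta$. The first two derivatives of $\Phi$ are bounded on a neighbourhood of that subset. Thus the $\mathbf m_j$ are bounded in $L^p$, and Taylor's theorem gives
\[
    \sqrt N(\widehat{\bmu}_N-\bmu_N)
    =\frac1{\sqrt N}\sum_{j=1}^N\mathbf m_j+o_p(1)
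    \xrightarrow{d}\mathbb N(\mathbf0,\bOmega).
\]
The limit follows from Lemma~\ref{lem:clt} with $u_j=\mathbf t^\top\mathbf m_j$ for each fixed $\mathbf t$, Assumption~\ref{assum:mixing}(iii), and L\'evy's continuity theorem.

Hence $\widehat{\bmu}_N\xrightarrow{p}\bmu_\infty\in\mathcal U$. By Proposition~\ref{prop:closed_form}, $\widehat{\bbeta}=\mathcal T(\widehat{\bmu}_N)$ with probability tending to one. By \eqref{eq:exact}, $\bbeta=\mathcal T(\bmu_N)$ for every $N$. Since $D\mathcal T$ is continuous at $\bmu_\infty$,
\[
    \sqrt N(\widehat{\bbeta}-\bbeta)
    =\{\mathbf J_\beta+o_p(1)\}\sqrt N(\widehat{\bmu}_N-\bmu_N)
    \xrightarrow{d}\mathbb N(\mathbf0,\mathbf J_\beta\bOmega\mathbf J_\beta^\top).
\]
In particular, $\widehat{\mathbf B}\xrightarrow{p}\mathbf B$.
\end{proof}

\end{document}
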